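# Anisotropic deconvolution of manifolds of critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convolution model in $\mathbb R^{p+q}$ with a known noise. It has $q$ ordinary smooth components, of total order $\beta$, and $p$ components that may be super smooth, for instance Gaussian. For densities of finite regularity, one super smooth component is known to make the rates logarithmic. We study signals carried by an unknown closed $q$-dimensional manifold of Hölder regularity $s$, with a density bounded above and below. We assume that the projection of the manifold on the ordinary smooth coordinates has finite multiplicity, and that $s$ exceeds an explicit threshold. Where the Jacobian of this projection vanishes to order $j$, we estimate the manifold with squared risk of order
$$n^{-2s/(2s+2\beta+q+j(2\beta+1))},$$
uniformly over a fixed neighbourhood of a reference manifold. Suppose further that the reference manifold is smooth and that the noise has independent components with regular tails, the first $p$ being super smooth. Then this is the exact local minimax rate wherever the projection has corank at most one, hence at every point of a curve or of a hypersurface. We also bound the Hausdorff risk. For uniformly convex hypersurfaces of $\mathbb R^d$, with $d\ge3$ and $s>2$, its exact order under the same noise assumptions is $(\log n/n)^{2s/(2s+4\beta+d)}$.

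*MSC:* 62G05; 62C20

*Keywords:* Anisotropic noise; Deconvolution; Manifold estimation; Measurement errors; Minimax rates; Singularities of projections

## 1. Introduction

Since Fan [9], deconvolution problems have been classified by the decay of the characteristic function of the noise. For a target of finite regularity, ordinary smooth (OS) noise gives polynomial rates and super smooth (SS) noise gives logarithmic ones. In several dimensions both types can occur together. Comte and Lacour [4] studied these mixed cases and proved that one SS component suffices to make density estimation logarithmic, however accurately the other coordinates are measured. Dedecker and Michel [5] reached the same conclusion for Wasserstein losses. For the estimation of a manifold in Hausdorff distance, logarithmic rates were obtained by Genovese et al. [11] under Gaussian noise, and by Capitao-Miniconi et al. [3] under an unknown noise with two independent blocks.

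The lower bounds of [4] and [5] perturb the signal freely along the SS direction. A signal carried by a manifold may leave no room for this, because its OS coordinates may determine the others up to finitely many choices. The largest dimension for which this can happen is the number $q$ of OS components. We call it critical, and our aim is to find the minimax rates in this case.

If the manifold were a single graph over the OS coordinates, we would face a regression with OS errors in the covariates, as in Fan and Truong [10] and Delaigle et al. [6]. A closed manifold is never such a graph. Its projection has several sheets, which merge along folds and worse singularities. There the sheets differ only in the coordinates blurred by the SS noise.

We show that one integer measures the cost of these singularities: the order $j$ to which the Jacobian of the projection vanishes. Each order adds $2\beta+1$ to the denominator of the exponent, and the law of the SS components affects only the constants. The upper bound holds for all $p$ and $q$, provided the multiplicities are finite and the regularity is large enough compared with them. The matching lower bound holds at the points of corank at most one of a smooth manifold, for independent noise components with regular tails. The corank condition is automatic when exactly one component is SS, the case singled out in [4].

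The number of sheets that merge does not enter the exponent. For large enough regularity, generic cusps and swallowtails cost no more than folds. Consequently all smooth closed hypersurfaces of $\mathbb R^d$, in almost every orientation, have the same local minimax exponent in Hausdorff distance.

Several earlier ideas are used. The manifold classes and the local polynomial fits are close to those of Aamari and Levrard [1]. Merging sheets resemble colliding atoms in finite mixtures, for which Heinrich and Kahn [13] and Wu and Yang [19] derived rates by moment comparison. Schennach and Hu [17] showed that a curve with finitely many oscillations is in general identifiable from noisy coordinates, even when the error laws are unknown. Our proofs also rely on Kergin interpolation and on the Yomdin–Gromov lemma. Lemma 3 below is a finite-regularity relative of the estimates of Binyamini and Novikov [2]. We know of no published result giving the rates for $j\ge1$.

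Section 2 describes the model and the assumptions. Section 3 treats the pointwise risk and Section 4 the Hausdorff risk. Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Model, estimator and assumptions

### 2.1. Model and notations

Let $p,q\ge1$ and $d=p+q$. We observe
$$Y_i=X_i+\varepsilon_i\in\mathbb R^p\times\mathbb R^q,\qquad i=1,\dots,n,$$
where $(X_i)$ and $(\varepsilon_i)$ are independent i.i.d. sequences. The law of the noise $\varepsilon=(\eta,\xi)$ is known, and $f_\varepsilon^*$ is its characteristic function. The law $\mu$ of $X_1$ is unknown, and we want to estimate its support $M$.

Points are written $x=(v,u)$ and frequencies $(\omega,t)$. We set $\Pi(v,u)=u$ and say that $x$ lies *above* $u$. We write $g^*(t)=\int e^{i\langle t,u\rangle}g(u)\,du$ for Fourier transforms, $\mathbb B(x,r)$ for balls, $d_H$ for the Hausdorff distance, and $\lfloor s\rfloor$ for the largest integer less than $s$. The space $C^s$ is the Hölder space of order $s$. For an integer order of differentiation $i$, $\|\cdot\|_{C^i}$ is the supremum of the derivatives of order at most $i$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on the noise and on the class considered, but not on $n$ or on the bandwidths.

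### 2.2. The estimator

We only use test functions that are trigonometric polynomials of bounded degree in the first block:
$$F(v,u)=\sum_{\omega\in\mathbb Z^p,\ |\omega|\le K}e^{i\langle\omega,v\rangle}\varphi_\omega(u).\tag{1}$$
If the $\varphi_\omega$ are regular enough, an unbiased estimator of $\int F\,d\mu$ is
$$\hat\mu(F)=\frac1n\sum_{i=1}^n\sum_{|\omega|\le K}\frac1{(2\pi)^q}\int e^{i\langle(\omega,t),Y_i\rangle}\,\frac{\varphi_\omega^*(-t)}{f_\varepsilon^*(\omega,t)}\,dt.\tag{2}$$
The degree $K$ does not grow with $n$, so the decay of $f^*_\varepsilon$ in $\omega$ plays no role.

Given a pilot manifold, we construct functions (1) that isolate one sheet of $M$, and we fit a local polynomial to that sheet by means of (2). The fit provides a better pilot, and the operation is repeated on fresh observations. The construction is given in Sections A.1 and A.2.

### 2.3. Noise assumptions

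The upper bounds require the following condition.

**(H1)** The vector $\xi$ has a bounded density. For every $\omega\in\mathbb Z^p$ there is $c_\omega>0$ such that $|f_\varepsilon^*(\omega,t)|\ge c_\omega(1+|t|)^{-\beta}$ for all $t\in\mathbb R^q$.

A bounded density is square integrable, so (H1) forces $\beta>q/2$. The lower bounds require a condition in the other direction. For a density $g$ on $\mathbb R$, let $\underline g(x)=\inf_{|a|\le1}g(x-a)$.

**(H2)** The components of $\varepsilon$ are independent. The characteristic functions of the components of $\eta$ decrease faster than any power. That of $\xi_i$ is $O(|t|^{-\beta_i})$, where $\beta_i>0$ and $\beta_1+\dots+\beta_q=\beta$. Each component has a positive continuous density $g$, which is $C^\infty$ outside a compact set and satisfies, for some $A$ and all $i\ge0$,
$$\int_{|x|>A}\sup_{|a|\le2}|g^{(i)}(x-a)|^2\,\frac{dx}{\underline g(x)}<\infty .$$

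For example, both assumptions hold with $\beta=2q$ when the components are independent, those of $\eta$ being Gaussian or Cauchy and those of $\xi$ being Laplace.

### 2.4. Regularity assumptions

Let $s>1$ and $L\ge1$. The class $\mathcal M=\mathcal M(s,L)$ consists of the closed (compact, without boundary) $q$-dimensional submanifolds $M$ of the closed unit ball with the following property. For each $x\in M$, the set $M$ coincides in the open ball $\mathbb B(x,1/L)$ with the graph, over its tangent space, of a map of $C^s$ norm at most $L$. By the Arzelà–Ascoli theorem, $\mathcal M$ is compact for $d_H$, and convergence in $\mathcal M$ implies $C^i$ convergence of local graphs for all integers $i<s$.

For a reference manifold $M_0\in\mathcal M$, let
$$\mathcal M_\delta=\{M\in\mathcal M: d_H(M,M_0)\le\delta\}.$$
The radius $\delta$ never depends on $n$. For $\mathcal A\subset\mathcal M$, let $\mathcal P(\mathcal A)$ be the set of laws having a density between $1/L$ and $L$ with respect to the volume measure of some $M\in\mathcal A$. No regularity of this density is assumed.

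### 2.5. Assumptions on the projection

Let $x_0\in M_0$ and $u_0=\Pi(x_0)$. The *corank* $k=k(x_0)$ is the dimension of the kernel of $\Pi$ on the tangent space at $x_0$. Thus $k\le\min(p,q)$.

Choose $q-k$ coordinates of $u$ that are linearly independent on the tangent space, and complete them with $k$ coordinates of $v$. After renumbering, we may write
$$v=(a,b),\qquad u=(z,y),\qquad a,y\in\mathbb R^k,\qquad \tau=(a,z)\in\mathbb R^q,$$
so that $M_0$ is a graph $(b,y)=m_0(\tau)$ near $x_0=(\tau_0,m_0(\tau_0))$.

For small $\delta$, every $M\in\mathcal M_\delta$ coincides in a fixed neighbourhood of $x_0$ with the graph of a map $m=(b_m,y_m)$ of bounded $C^s$ norm. Two such maps satisfy $|m-m'|\lesssim d_H(M,M')$ near $\tau_0$. The pointwise problem is to estimate $m(\tau_0)$. In this chart, the projection and its Jacobian (up to sign) are
$$\Pi_m(\tau)=(z,y_m(a,z)),\qquad J_m=\det\partial_ay_m,$$
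with $J_m=1$ if $k=0$. We attach two more integers to $x_0$.

- The *order* $j(x_0)$ is the order of vanishing of $J_{m_0}$ at $\tau_0$.
- The *multiplicity* $\ell(x_0)$ is the dimension of $\mathbb R[[\tau-\tau_0]]/I$. Here $I$ is the ideal generated by the Taylor polynomials of degree $\lfloor s\rfloor$ of the components of $\Pi_{m_0}-u_0$.

If $\ell<s$, then $I$ contains all monomials of degree $\ell$. By Nakayama's lemma, $\ell$ then does not depend on the chart, and it is the usual multiplicity when $M_0$ is smooth. The Jacobian of the Taylor polynomial does not belong to $I$ (see [8]), so $j\le\ell-1$.

| Point | Local model | $k$ | $j$ | $\ell$ |
|---|---|---|---|---|
| regular | $v=m(u)$ | 0 | 0 | 1 |
| fold | $y=a^2$ | 1 | 1 | 2 |
| cusp | $y=a^3+za$ | 1 | 1 | 3 |
| flat, of order $l\ge2$ | $y=a^l$ | 1 | $l-1$ | $l$ |

We call a point *simple* if $k\le1$ and $j=\ell-1$. Regular points, folds, and all points of multiplicity less than $s$ on a curve are simple.

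**Definition.** A manifold of $\mathcal M$ is *admissible* if $s>\ell(x)$ at each of its simple points and $s\ge\ell(x)^2+2\beta+1$ at each of its other points.

A generic smooth embedding has finite multiplicities ([12], Chapter VII), so it is admissible for $s$ large enough. We set
$$\Lambda(j)=2\beta+q+j(2\beta+1),\qquad\psi_n(j)=n^{-2s/(2s+\Lambda(j))}.$$

## 3. Pointwise estimation

### 3.1. Bias and variance

We first describe one step of the procedure. Let $\kappa=\ell$ if $x_0$ is simple, and $\kappa=2j+q$ otherwise. Admissibility and $q<2\beta$ give $j+1\le\kappa<s$. For a closed box $D$ around $\tau_0$, write
$$D_\rho=\{\tau\in D:|\Pi_{m_0}(\tau)-u_0|\le\rho\}.$$

**Proposition 1.** *Assume (H1). Let $M_0$ be admissible, $x_0\in M_0$ and $\Lambda=\Lambda(j(x_0))$. There are a box $D$ and $\rho_0>0$ such that, for all $\rho\in(0,\rho_0]$ and $\theta\in(0,1]$, the following holds with some constants $c,C$.*

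*Let $\delta\le c$, $r\le c$ and $r^s\le\Delta\le cr^\kappa$. Let $\tilde M\in\mathcal M_\delta$, with local graph $\tilde m$, and let $\tau_*\in D_\rho$. One can construct an estimator $\hat m(\tau_*)$ such that, for every $\mu\in\mathcal P(\mathcal M_\delta)$ whose support satisfies*
$$d_H(M,\tilde M)\le r^\theta,\qquad\sup_{D_{2\rho}}|m-\tilde m|\le\Delta,$$
*and for all $1\le\zeta\le nr^{\Lambda+1}$,*
$$\mathbb P\left(|\hat m(\tau_*)-m(\tau_*)|>C\Big(r^s+\frac{\Delta^2}{r^{\kappa}}+\sqrt{\frac{\zeta}{nr^{\Lambda}}}\Big)\right)\le Ce^{-\zeta}.\tag{3}$$

The first term in (3) is the usual bias. The second is quadratic in the error of the pilot, which makes iteration possible.

The third term has a geometric meaning. A piece of $M$ of diameter $r$ is projected on a set of thickness at least of order $h=r^{j+1}$, and of volume at least of order $r^{q+j}$. The variance is then $h^{-2\beta}/(nr^{q+j})=1/(nr^\Lambda)$. The proposition says that separating this piece from the other sheets costs nothing more.

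### 3.2. Rates of convergence

**Theorem 1.** *Assume (H1). Let $M_0\in\mathcal M(s,L)$ be admissible and let $x_0\in M_0$. For $\delta$ small enough, there is an estimator such that*
$$\sup_{\mu\in\mathcal P(\mathcal M_\delta)}\mathbb E|\hat m(\tau_0)-m(\tau_0)|^2\lesssim\psi_n(j(x_0)).$$

Assumption (H1) does not require $\eta$ to be super smooth. If the noise has more OS components than the dimension of the manifold, the extra ones can be placed in the first block, and the theorem still gives an upper bound.

### 3.3. Lower bounds

**Theorem 2.** *Assume (H2). Let $M_0$ be a closed $C^\infty$ manifold of dimension $q$ in the open unit ball. Let $x_0\in M_0$ satisfy $k(x_0)\le1$ and $j(x_0)+1<s$. Then, for $L$ large enough, every sufficiently small $\delta>0$, and $n$ large enough,*
$$\inf_{\hat m}\sup_{\mu\in\mathcal P(\mathcal M_\delta)}\mathbb E|\hat m(\tau_0)-m(\tau_0)|^2\gtrsim\psi_n(j(x_0)).$$

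If $p=1$ or $q=1$, all points have corank at most one. Under (H1) and (H2), Theorems 1 and 2 therefore give the exact local minimax rate at every point of every smooth admissible hypersurface or curve.

**Example.** Take a plane curve, with a Gaussian error on one coordinate and an independent Laplace error on the other. The rate is $n^{-2s/(2s+5\ell)}$, where $\ell$ is the order of contact of the curve with the Gaussian direction. Near a circle and for $s>2$, it is $n^{-2s/(2s+10)}$ at two points and $n^{-2s/(2s+5)}$ at all the others.

## 4. Global estimation

### 4.1. Upper and lower bounds

For $\mathcal A\subset\mathcal M$, let
$$\mathcal R_n(\mathcal A)=\inf_{\hat M}\sup_{\mu\in\mathcal P(\mathcal A)}\mathbb E\,d_H(\hat M,M)^2.$$
No reference manifold is needed for the upper bound.

**Theorem 3.** *Assume (H1). Let $\mathcal A$ be a closed subset of $\mathcal M(s,L)$ whose members are admissible and have order at most $j$ at every point. Then $\mathcal R_n(\mathcal A)\lesssim\psi_{n/\log n}(j)$. The same bound holds for $\mathcal M_\delta$, with $\delta$ small enough, if $M_0$ is admissible and has order at most $j$ at every point.*

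**Theorem 4.** *Under the assumptions of Theorem 2, $\mathcal R_n(\mathcal M_\delta)\gtrsim\psi_n(j(x_0))$. If moreover $j(x_0)=1$ and $q\ge2$, then $\mathcal R_n(\mathcal M_\delta)\gtrsim\psi_{n/\log n}(1)$.*

### 4.2. Convex and generic manifolds

**Corollary 1.** *Assume (H1) and (H2), with $p=1$, $d\ge3$ and $s>2$. Let $\mathcal A$ consist of the hypersurfaces of $\mathcal M(s,L)$ whose principal curvatures, at each point, have a common sign and modulus at least $1/L$. For $L$ large enough,*
$$\mathcal R_n(\mathcal A)\asymp(\log n/n)^{2s/(2s+4\beta+d)}.$$

**Corollary 2.** *Assume (H1) and (H2). Suppose that $q\ge2$, that $p=1$ or $q\le3$, and that $s\ge(q+1)^2+2\beta+1$. Take any closed $C^\infty$ manifold of dimension $q$ in the open unit ball. For almost every rotation $M_0$ of it, for $L$ large enough and then $\delta$ small enough,*
$$\mathcal R_n(\mathcal M_\delta)\asymp(\log n/n)^{2s/(2s+4\beta+q+1)}.$$

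For curves ($q=1$), both corollaries remain true with the logarithm removed from the lower bound.

## 5. Concluding remarks

At points of corank at least two, Theorem 1 gives a polynomial rate, but we do not claim that it is optimal. The regularity required at non-simple points comes from the proof and can probably be reduced. Outside the second case of Theorem 4, a logarithmic factor separates our bounds on the Hausdorff risk. Finally, our estimators depend on the class and are designed to establish the rates. Adaptation to $s$ and efficient computation are not addressed.

## Appendix: Proofs

Five lemmas are needed. Let $N_\beta$ be the smallest integer larger than $\beta+q/2$. Under (H1), $N_\beta\le2\beta+1$.

**Lemma 1.** *Assume (H1) and let $h\le1$. Suppose that the $\varphi_\omega$ in (1) are of class $C^{N_\beta}$, vanish outside a bounded set of volume $V$, and satisfy $|\partial^\alpha\varphi_\omega|\lesssim h^{-|\alpha|}$ for $|\alpha|\le N_\beta$. Then, for $1\le\zeta\lesssim nh^q$,*
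$$\mathbb P\Big(\Big|\hat\mu(F)-\int F\,d\mu\Big|>Ch^{-\beta}\sqrt{V\zeta/n}\Big)\le4e^{-\zeta}.$$

**Proof.** By Plancherel's formula, $\int|\varphi_\omega^*|^2(1+h|t|)^{2N_\beta}dt\lesssim V$. Hence the ratio in (2) has $\mathbb L^2$ norm $\lesssim h^{-\beta}V^{1/2}$ and $\mathbb L^1$ norm $\lesssim h^{-\beta-q/2}V^{1/2}$. Since $\Pi(Y_1)$ has a bounded density, the terms of (2) have variance $\lesssim h^{-2\beta}V$. Their modulus is $\lesssim h^{-\beta-q/2}V^{1/2}$. Bernstein's inequality concludes. □

**Lemma 2 (Kergin interpolation, see [15]).** *Let $a_1,\dots,a_N$ be points, not necessarily distinct, of a convex set on which $\phi$ is $N-1$ times continuously differentiable. Let $S_i$ be the standard $i$-dimensional simplex, with total mass $1/i!$. The polynomial*
$$\mathcal K\phi(a)=\sum_{i=0}^{N-1}\int_{S_i}\mathrm d^i\phi\Big(\sum_{l=1}^{i+1}\vartheta_la_l\Big)(a-a_1,\dots,a-a_i)\,d\vartheta\tag{4}$$
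*agrees with $\phi$ at the nodes $a_i$. If $\phi$ is $N$ times continuously differentiable, then $|\phi(a)-\mathcal K\phi(a)|\le C\|\phi\|_{C^N}\prod_{i=1}^N|a-a_i|$.*

**Lemma 3.** *Let $x_0$ have multiplicity $\ell<s$. There are a box $D$ around $\tau_0$ and constants $c,C$ with the following property. If $\|m-m_0\|_{C^\ell(D)}\le c$, every nonempty compact set $E\subset D$ contains points $\tau_1,\dots,\tau_\ell$ such that*
$$\prod_{i=1}^\ell|\tau-\tau_i|\le C\operatorname{diam}\Pi_m(E)\qquad\text{for all }\tau\in E.$$
*In particular, $\Pi_m$ is at most $\ell$-to-one on $D$, and $E$ is covered by $\ell$ balls of radius $C(\operatorname{diam}\Pi_m(E))^{1/\ell}$.*

**Proof.** We may suppose that $E$ has more than $\ell$ points. Take distinct points $\tau_1,\dots,\tau_{\ell+1}\in E$, and let $\mathcal K$ be the interpolation at these nodes. Let $\mathbb R_\ell[\tau]$ be the space of polynomials of degree at most $\ell$. Consider the linear map
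$$\mathbb R_\ell[\tau]^q\to\mathbb R_\ell[\tau],\qquad G\mapsto\mathcal K\langle G,\Pi_m-\Pi_m(\tau_1)\rangle .$$
By (4), if $D$ and $c$ are small, this map is close to the one sending $G$ to the Taylor polynomial of degree $\ell$ of $\langle G,\Pi_{m_0}-u_0\rangle$ at $\tau_0$. The range of the latter has codimension at most $\ell$. By continuity of singular values, there is a subspace of codimension at most $\ell$ in which every polynomial has a preimage of norm at most $C$ times its own.

Choose a unit vector $e$ with $|\langle e,\tau_i-\tau_l\rangle|\gtrsim|\tau_i-\tau_l|$ for all $i,l$. This is possible because each pair excludes only a small proportion of the sphere. By counting dimensions, our subspace contains $P(\langle e,\cdot\rangle)$ for some univariate polynomial $P$ of degree at most $\ell$ and of norm one. Evaluating at the nodes gives $|P(\langle e,\tau_i\rangle)|\lesssim\operatorname{diam}\Pi_m(E)$. Lagrange's formula for $P$ then yields
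$$\min_{i\le\ell+1}\prod_{l\ne i}|\tau_i-\tau_l|\lesssim\operatorname{diam}\Pi_m(E).$$
Now let $\tau_1,\dots,\tau_\ell$ maximize the product of their mutual distances in $E$, and let $\tau_{\ell+1}=\tau$ be any other point of $E$. By maximality, the minimum above is attained at $i=\ell+1$. □

**Lemma 4.** *Fix an integer $K\ge2$ and a semialgebraic family of subsets of $[0,1]^q\times[-1,1]^N$. There is $c>0$ with the following property. Every member of the family that projects onto $[0,1]^q$ contains the graph of a $C^K$ map, defined on a cube of side $c$, whose derivatives of order at most $K$ are bounded by $1/c$.*

**Proof.** By semialgebraic choice ([7], Chapter 6), we may suppose that the members are graphs over $[0,1]^q$. The Yomdin–Gromov lemma, in its version for families ([16], Section 5), states that each graph is the union of the images of at most $C$ maps on $(0,1)^q$, with derivatives of order at most $K$ bounded by $C$. The constant is uniform over the family.

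For one of these maps, the first $q$ components have an image of volume at least $1/C$. Their Jacobian is therefore at least $c$ in modulus at some point at distance at least $c$ from the boundary. The inverse function theorem at that point gives the result. □

For a function $\psi$ on $\mathbb R^q$, write $\|\psi\|_-^2=\int|\psi^*(t)|^2\prod_i(1+t_i^2)^{-\beta_i}dt$.

**Lemma 5.** *Assume (H2). Let $\mu_\pm$ be positive measures on $[-1,1]^d$ with masses in $[1/2,2]$, and let $\mathbb P_\pm$ be the laws of $Y_1$ under the normalized measures. For every $K$,*
$$\chi^2(\mathbb P_+,\mathbb P_-)\le C_K\iint|(\mu_+-\mu_-)^*(\omega,t)|^2(1+|\omega|^2)^{-K}\prod_i(1+t_i^2)^{-\beta_i}\,d\omega\,dt .$$

**Proof.** Let $f_\pm=\mu_\pm\star f_\varepsilon$. The divergence is a bounded multiple of the variance of $f_+/f_-$ under $\mathbb P_-$. It is therefore at most $C\int(f_+-f_-)^2/f_-$. Moreover $f_-\gtrsim\prod\underline g$, where the product runs over the densities $g$ of the components.

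Let $\chi$ be a smooth function supported in $(-2,2)$ and equal to one near $[-1,1]$. If $g^*(t)=O(|t|^{-\sigma})$, the map $\psi\mapsto(\chi\psi)\star g$ is bounded from the Sobolev space $H^{-\sigma}(\mathbb R)$ to $\mathbb L^2(dx/\underline g)$. On a large compact interval this follows from Plancherel's formula. Outside it, use
$$|(\chi\psi)\star g(x)|\lesssim\|\psi\|_{H^{-\sigma}}\|\chi\,g(x-\cdot)\|_{H^\sigma}$$
and (H2). The tensor product of these $d$ bounded operators between Hilbert spaces is bounded, which is the claim. □

### A.1. Proof of Proposition 1

Replace each coordinate $v_i$ by $\sin v_i$. This is a smooth change of variables near the unit ball, and it preserves $k,j,\ell$ and the properties of the charts. A polynomial in the new variables is a trigonometric polynomial in the old ones. We may thus apply Lemma 1 to functions that are polynomials in $v$ of bounded degree.

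Choose $D$ so small that Lemma 3 holds, that $\tau_0$ is the only preimage of $u_0$ in $D$, and that some derivative of order $j$ of $J_{m_0}$ does not vanish on $D$. Then choose $\rho_0$ such that $D_{2\rho_0}$ lies in the interior of $D$. We call a point of a manifold of $\mathcal M_\delta$ *near* if it belongs to the local graph over $D$, and *far* otherwise.

Let $\bar m=(\bar b,\bar y)$ be the convolution of $\tilde m$ with a smooth compactly supported kernel of order $\lfloor s\rfloor$ and bandwidth $r$. Then
$$|\bar m-\tilde m|\lesssim r^s,\qquad\|\bar m\|_{C^s}\lesssim1,\qquad|\partial^\alpha\bar m|\lesssim\max(1,r^{s-|\alpha|}).\tag{5}$$
Lemma 3 applies to $\bar m$. Write $\bar\Pi=\Pi_{\bar m}$, $J=J_{\bar m}$ and $e=m-\bar m$. We have $|e|\lesssim\Delta$ on $D_{2\rho}$.

**Step 1. A sheet on which the Jacobian is large.** Let $\lambda=\sup_{\mathbb B(\tau_*,r)}|J|$. Since $s-1>j$, the function $J$ differs on $\mathbb B(\tau_*,4r)$ by $o(r^j)$ from its Taylor polynomial of degree $j$ at $\tau_*$. Equivalence of norms on polynomials gives
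$$\lambda\asymp\sum_{|\alpha|\le j}r^{|\alpha|}|\partial^\alpha J(\tau_*)|\gtrsim r^j.$$
Together with (5), this yields
$$|\partial^\alpha J|\lesssim\lambda r^{-|\alpha|}\quad\text{on }\mathbb B(\tau_*,4r),\quad\text{for every }\alpha.\tag{6}$$
Hence $|J|\ge\lambda/2$ on some ball $\mathbb B_1\subset\mathbb B(\tau_*,2r)$ of radius $\asymp r$. We suppose that $J>0$ there; otherwise, change the signs of $J$ and of the function $B$ below. Let $\mathbb B_0$ be the concentric ball of half the radius.

By Cramer's rule, the derivatives of order $\alpha$ of $(\mathrm d\bar\Pi)^{-1}$ are $\lesssim\lambda^{-1}r^{-|\alpha|}$ on $\mathbb B_1$. For $\tau\in\mathbb B_0$, segments of length $c\lambda r$ starting at $\bar\Pi(\tau)$ can therefore be lifted to $\mathbb B_1$. This defines a smooth right inverse $g$ of $\bar\Pi$ on a ball of radius $c\lambda r$. Differentiating $\mathrm dg=(\mathrm d\bar\Pi)^{-1}\circ g$ gives $|\partial^\alpha g|\lesssim r(\lambda r)^{-|\alpha|}$ for $\alpha\ne0$.

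Let $h=c_1r^{j+1}$, with $c_1$ a small constant. Let $\mathcal Q$ be the set of cubes of a grid of mesh $h$ that meet $\bar\Pi(\mathbb B_0)$. Each $Q\in\mathcal Q$ carries a right inverse $g_Q:Q\to\mathbb B_1$ satisfying
$$|\partial^\alpha g_Q|\lesssim rh^{-|\alpha|},\qquad\alpha\ne0.\tag{7}$$
We write $g_Q(u)=(a'(u),z)$. The cubes cover $\bar\Pi(\mathbb B_0)$ and lie in $\bar\Pi(\mathbb B_1)$. Since $\bar\Pi$ is at most $\ell$-to-one,
$$|\mathcal Q|\,h^q\asymp\lambda r^q.\tag{8}$$
For $\delta$ and $r$ small, every near point whose projection is within $Cr^\theta$ of these cubes has $\tau\in D_{2\rho}$. Such points are at distance $\gtrsim1$ from all far points.

**Step 2. Interpolation nodes.** If $k=0$, this step is void and we take $Q'=Q$. Otherwise, let $N=\ell$ if $x_0$ is simple and $N=\ell^2$ if it is not, and put $R=h^{1/\ell}$. We claim that each $Q\in\mathcal Q$ contains a cube $Q'$ of side $\asymp h$, on which there are maps $a_1,\dots,a_N$, depending only on the pilot, such that
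$$|\partial^\alpha a_i|\lesssim Rh^{-|\alpha|}\quad(1\le|\alpha|\le N_\beta),\qquad\prod_{i=1}^N|a-a_i(u)|\lesssim\Delta.\tag{9}$$
The second bound is required at every near point of $M$ above $u\in Q'$.

By Lemma 3, the set $\{\tau\in D:\operatorname{dist}(\bar\Pi(\tau),Q)\le h\}$ is covered by $\ell$ closed balls $E_l$ of radius $CR$. On $E_l\cap D$, the map $\bar\Pi$ differs by $O(R^s)$ from its Taylor polynomial $\Pi_l$ of degree $\lfloor s\rfloor$ at the centre. For $u=(z,y)\in Q$, put
$$S(u)=\bigcup_l\{a:(a,z)\in E_l\cap D,\ |\Pi_l(a,z)-u|\le C(\Delta+R^s)\}.$$
This compact set contains $a'(u)$. It also contains the $a$-coordinate of every near point of $M$ above $u$, since $|\bar\Pi(\tau)-u|\le C\Delta\le h$ at such a point. On $S(u)$ we have $|\bar\Pi(a,z)-u|\lesssim\Delta+R^s$. By Lemma 3 again, $S(u)$ contains points $a_1,\dots,a_\ell$ with
$$\prod_{i=1}^\ell|a-a_i|\le C'(\Delta+R^s)\qquad\text{for all }a\in S(u).$$

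Describe each $a_i$ by the index of a ball $E_l$ containing $(a_i,z)$, and by its offset from the centre divided by $CR$. Rescale $Q$ to the unit cube. The conditions on these data then define a member of a fixed semialgebraic family, whose parameters are the cube, the balls, the thresholds and the coefficients of the $\Pi_l$. Lemma 4 provides a selection on a subcube $Q'$. The indices are continuous on $Q'$, hence constant, and the first bound in (9) follows.

If $x_0$ is simple, then $R\asymp r$ and $R^s\lesssim\Delta$, so the second bound holds too. Otherwise, repeat each node $\ell$ times and use $(\Delta+R^s)^\ell\lesssim\Delta+h^s\lesssim\Delta$.

**Step 3. Test functions.** For $u=(z,y)\in Q'$, define the Bezout determinant
$$B(a,u)=\det\int_0^1\partial_a\bar y\big(a'+t(a-a'),z\big)\,dt,\qquad a'=a'(u).$$
The matrix in this formula sends $a-a'$ to $\bar y(a,z)-y$. Multiplying by its adjugate, we find that
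$$|B(a,u)|\,|a-a'|\lesssim\Delta\quad\text{at near points of }M\text{ above }Q'.\tag{10}$$

Let $r'=r$ if $x_0$ is simple and $r'=r^j$ otherwise. For a small constant $c_2$,
$$B(a,u)\asymp\lambda\qquad\text{whenever }|a-a'|\le c_2r'.\tag{11}$$
Indeed $B(a',u)=J(g_Q(u))\asymp\lambda$. In the simple case $B$ is an average of $J$ along a segment, and (6) applies. In the other case $B$ is Lipschitz in $a$, and $\lambda\gtrsim r^j$.

Let $B^\sharp(\cdot,u)$ be the Kergin interpolant of $B(\cdot,u)$ at $a_1,\dots,a_N$. Let $m^\sharp(\cdot,u)$ be that of $\bar m(\cdot,z)$ at $a_1,\dots,a_N,a'$. If $k=0$, take $B=B^\sharp=1$ and $m^\sharp=\bar m$, and read $|a-a'|$ as zero. Set
$$T(x)=(b,y)-m^\sharp(a,u).$$
As $N<s$, (5) gives $\|\bar m\|_{C^N}\lesssim1$ and $\|\bar m\|_{C^{N+1}}+\|B(\cdot,u)\|_{C^N}\lesssim1/r$. By Lemma 2 and (9), at near points of $M$ above $Q'$,
$$|B^\sharp-B|\lesssim\Delta/r,\qquad|m^\sharp-\bar m|\lesssim\Delta\min(1,|a-a'|/r).\tag{12}$$
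For the bound by $\Delta$, apply Lemma 2 to the first $N$ nodes and estimate the last term of (4) directly.

The coefficients of $B^\sharp$ and $T$, as polynomials in $v$, have $u$-derivatives of order $\alpha$ bounded by $Ch^{-|\alpha|}$ for $|\alpha|\le N_\beta$. Indeed, by (4) they involve derivatives of $\bar m$ of order at most $N$, evaluated at convex combinations of the nodes and of $a'$.

- In the simple case, each further derivative of $\bar m$ costs at most $1/r$. This is compensated by the factors $r$ and $R\asymp r$ in (7) and (9).
- In the other case, $N+N_\beta\le s$, so all the derivatives of $\bar m$ that occur are bounded.

It remains to remove the far points. Cover $M_0$ by finitely many charts and apply Lemma 3 to $\tilde M$ in each. Since $d_H(M,\tilde M)\le r^\theta$, the points of $M$ above $Q$ lie within $Cr^{\theta/s}$ of a bounded number of known points of $\tilde M$, whose projections are within $Cr^\theta$ of $Q$. Let $v_i$ be the first blocks of the near ones and $v'_l$ those of the far ones. By the end of Step 1, $|v_i-v_l'|\gtrsim1$. Define
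$$Z(v)=1-\prod_i\Big(1-\prod_l\frac{|v-v_l'|^{2K}}{|v_i-v_l'|^{2K}}\Big)^{K}.$$
For a large fixed $K$, this polynomial has bounded coefficients. At points of $M$ above $Q$, it equals $1+O(r^{s+j+q})$ if the point is near and $O(r^{s+j+q})$ if it is far.

Let $\chi_Q\ge0$ be a smooth bump at scale $h$, supported in the interior of $Q'$ and equal to one on its middle half. Let $\mathbf p(\tau)$ be the column of monomials of degree at most $\lfloor s\rfloor$ in $(\tau-\tau_*)/r$, with first entry $1$. Restoring the index $Q$, put
$$W_Q=\frac{\chi_QZ_QB_Q^\sharp}{\lambda r^q},\qquad\Gamma=\sum_Q\int W_Q\,(\mathbf p\mathbf p^\top)(g_Q)\,d\mu,\qquad\Xi=\sum_Q\int W_Q\,T_Q\,\mathbf p(g_Q)^\top d\mu .$$
Let $\hat\Gamma$ and $\hat\Xi$ be their estimators (2). We define $\hat m(\tau_*)$ as $\bar m(\tau_*)$ plus the first column of $\hat\Xi\hat\Gamma^{-1}$. The correction is set to zero if $\hat\Gamma$ is singular.

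**Step 4. Bias.** Replacing $Z_Q$ by the indicator of the near points changes $\Gamma$ and $\Xi$ by $O(r^s)$, and we do so from now on. Let $\mathfrak m$ be the $\mu$-mass of the near points above $\bigcup Q$. We have
$$\frac{\mathfrak m}{\lambda r^qr'}\lesssim r^{-\kappa}.\tag{13}$$
In the simple case, the mass above one cube is $\lesssim rh^{q-1}$ by the covering of Step 2 (directly if $k=0$), and (8) gives (13). In the other case, $\mathfrak m\le1$ and $\lambda\gtrsim r^j$ suffice.

Taylor's formula gives $e=\Theta\mathbf p+O(r^s)$ on $\mathbb B(\tau_*,4r)$, for a matrix $\Theta$ whose first column is $e(\tau_*)$. Since $|e|\lesssim\Delta$ there, we get $|\Theta|\lesssim\Delta$, and $|\mathrm de|\lesssim\Delta/r$ on that ball. At near points above $Q'$ we have $T=e(\tau)+\bar m-m^\sharp$. Hence, by (12),
$$|T-e(g_Q(u))|\lesssim\Delta\min(1,|a-a'|/r).$$
Combining this with (10) and (12) gives
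$$|B^\sharp|\,|T-e(g_Q(u))|\lesssim\Delta^2/r.\tag{14}$$

Call a near point above $Q'$ *central* if $|a-a'|\le c_2r'$. Central points have $\tau\in\mathbb B(\tau_*,4r)$, so their mass is $\lesssim r^q$. At these points $B^\sharp\asymp\lambda$, by (11), (12) and $\Delta\le cr^\kappa$. At the other near points, $|B^\sharp|\lesssim\Delta/r'$ by (10) and (12). By (13), these other points contribute $O(\Delta r^{-\kappa})$ both to $\Gamma$ and to $\sum_Q\int|W_Q|\,d\mu$. The latter sum is therefore bounded. From (13) and (14) we obtain
$$|\Xi-\Theta\Gamma|\lesssim r^s+\Delta^2r^{-\kappa}.\tag{15}$$

We now bound $\Gamma$ from below. Let $Q''$ be the middle quarter of $Q'$. The sets $g_Q(Q'')$ are disjoint, and each has volume $\asymp h^q/\lambda$. By (8), their union $E$ has volume $\asymp r^q$.

Take $\tau\in g_Q(Q'')$ and $u=\Pi_m(\tau)$. Then $|u-\bar\Pi(\tau)|\lesssim\Delta$, so $\chi_Q(u)=1$. By (7), $|g_Q(u)-\tau|\lesssim r\Delta/h$, so the corresponding point of $M$ is central and $\mathbf p(g_Q(u))=\mathbf p(\tau)+O(\Delta/h)$. For every unit vector $\gamma$, it follows that
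$$\gamma^\top\Gamma\gamma\ge c'r^{-q}\int_E\langle\gamma,\mathbf p(\tau)\rangle^2d\tau-C\Delta r^{-\kappa}.$$
On a fixed ball, the volume of $\{|P|\le\epsilon\}$ tends to zero with $\epsilon$, uniformly over polynomials $P$ of norm one and bounded degree. So the first term is bounded below. Taking $c$ small in $\Delta\le cr^\kappa$, we conclude that the smallest eigenvalue of $\Gamma$ is $\gtrsim1$.

**Step 5. Deviation.** Apply Lemma 1 with $V\asymp\lambda r^q$. The condition $\zeta\lesssim nh^q$ holds because $\Lambda\ge q(j+1)$. With probability at least $1-Ce^{-\zeta}$,
$$|\hat\Gamma-\Gamma|+|\hat\Xi-\Xi|\lesssim h^{-\beta}\sqrt{\frac{\zeta}{n\lambda r^q}}\lesssim\sqrt{\frac\zeta{nr^\Lambda}}\le\sqrt r .$$
On this event $\hat\Gamma^{-1}$ is bounded. Since $\hat\Xi\hat\Gamma^{-1}-\Theta=(\hat\Xi-\Theta\hat\Gamma)\hat\Gamma^{-1}$, inequality (3) follows from (15). □

### A.2. Proofs of Theorems 1 and 3

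We keep half of the sample for a last step, and split the other half into about $\log n$ blocks of size $\asymp n/\log n$. Each step uses a new block, so Proposition 1 applies conditionally on the previous steps. Pilots are chosen in a fixed countable dense subset of $\mathcal M_\delta$, which makes the procedure measurable.

**Global iteration.** Apply Proposition 1 at each point of $M_0$, with $\rho=\rho_0$ and $\theta=1$. By compactness, finitely many of the graphs over the sets $D_{\rho_0}$ cover every $M\in\mathcal M_\delta$, for small $\delta$. We include the chart at $x_0$ among them. Let $\bar\kappa<s$ and $\bar\Lambda$ be the largest values of $\kappa$ and $\Lambda$ in these charts. Put $s'=(s+\bar\kappa)/2$, and take $\epsilon>0$ with $(1+\epsilon)s'<s$. For a small constant $r_0$, define
$$r_{i+1}=\max(r_i^{1+\epsilon},r_*),\qquad r_*=(\log^2n/n)^{1/(2s+\bar\Lambda)}.$$
Take $\delta\le r_0^{s'}$ and start from the pilot $M_0$.

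Suppose that the $i$th pilot is within $r_i^{s'}$ of $M$. Use Proposition 1 with $r=r_i$, $\Delta=Cr_i^{s'}$ and $\zeta=(q+3)\log n$, at all the points of an $r_i^s$-net of each $D_{\rho_0}$. These nets have $O(n^q)$ points, and the three terms in (3) are $\lesssim r_i^s$. So all the errors are $\lesssim r_i^s$ with probability $1-O(n^{-3})$.

Choose as the next pilot a manifold that minimizes, up to $r_i^s$, the largest discrepancy with these estimates. Local graphs are Lipschitz, so this pilot is within $Cr_i^s$ of $M$. For $r_0$ small, $Cr_i^s\le r_{i+1}^{s'}$, and the induction continues. After $O(\log\log n)$ steps, we have a pilot $M_*$ with $d_H(M_*,M)\le Cr_*^s$, with probability $1-O(n^{-2})$.

**Theorem 3 for $\mathcal M_\delta$.** Perform one more step, on the reserved half of the sample, with $r=(\log n/n)^{1/(2s+\bar\Lambda)}$. This is allowed because $Cr_*^s\le r^{s'}$ for large $n$. The error is $\lesssim r^s$ with probability $1-O(n^{-2})$, and it is always bounded. Since $\bar\Lambda\le\Lambda(j)$, the result follows.

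**Theorem 3 for $\mathcal A$.** By compactness, there are finitely many local classes of the above kind, and $\delta_*>0$, such that each $\delta_*$-ball of $\mathcal A$ lies in one of them. It suffices to locate $M$ within $\delta_*$.

Let $\mu,\mu'\in\mathcal P(\mathcal A)$ have supports at distance more than $\delta_*$. Say that $x\in M$ is at distance more than $\delta_*$ from $M'$. The Lipschitz function $(\delta_*-|\cdot-x|)_+$ has integral zero under $\mu'$ and integral at least $c$ under $\mu$. Approximating it by Fejér means on $[-\pi,\pi]^d$, we see that $\mu$ and $\mu'$ differ by at least $c'$ in one Fourier coefficient from a fixed finite set.

By (H1) and Hoeffding's inequality, one block of observations estimates these coefficients within $c'/4$ with probability $1-O(n^{-2})$. A minimum distance fit then selects a local class containing $M$.

**Theorem 1.** Let $\Lambda=\Lambda(j(x_0))\le\bar\Lambda$. Starting from $M_*$, continue the iteration in the chart at $x_0$ only, down to the scale $r_{**}=(\log^2n/n)^{1/(2s+\Lambda)}$. This takes a number of steps bounded independently of $n$ and $\delta$.

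At each step we halve $\rho$, and we choose the new pilot among the manifolds within $2Cr_*^s$ of $M_*$. The condition $d_H(M,\tilde M)\le r^\theta$ then holds for large $n$, with $\theta=(2s+\Lambda)/(2s+\bar\Lambda)$. Only finitely many values of $\rho$ occur, so one small $\delta$ suits them all. The same induction gives a pilot with $|m-\tilde m|\lesssim r_{**}^s$ on some fixed $D_{2\rho}$, with probability $1-O(n^{-2})$.

Finally, apply Proposition 1 at $\tau_0$ on the reserved half of the sample, with $r=n^{-1/(2s+\Lambda)}$ and $\Delta=r^{s'}$. For $1\le\zeta\le\log n$,
$$\mathbb P\big(|\hat m(\tau_0)-m(\tau_0)|>Cr^s\sqrt\zeta\big)\le Ce^{-\zeta}.$$
Project the estimator on the unit ball and integrate in $\zeta$. The squared risk is $\lesssim r^{2s}+1/n\lesssim\psi_n(j(x_0))$. □

### A.3. Proofs of Theorems 2 and 4

We work in the original coordinates, translated so that $x_0=0$. Put $j=j(x_0)$, $l=j+1<s$ and $h=r^l$, where $r\to0$. Let $N$ be a large integer, depending on $s,\beta,q$ and $j$.

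We use the following function, built from Prouhet's signs. Take a smooth $H_0$ supported in $(-1/2,1/2)$ with $H_0(0)=1$. Define $e_i\in\{-1,1\}$ by $\sum_ie_iX^i=\prod_{0\le\nu<2N}(1-X^{2^\nu})$. For $c_0>0$, set
$$H(x)=\sum_ie_iH_0(4^Nx/c_0-i).$$
Then $H$ is supported in $(-c_0,c_0)$ and $H(0)=1$. The bumps are disjoint, so every odd power of $H$ is orthogonal to the polynomials of degree less than $2N$.

Replace $m_0$, in a small fixed neighbourhood of $0$, by a Taylor polynomial of high degree. This is an arbitrarily small perturbation in $C^s$. We may therefore suppose that $m_0=(b_0,y_0)$ is polynomial near $0$.

**(1) The hypotheses.**

*Case A: $k=0$, so that $j=0$.* Let $\alpha(u)=\epsilon r^s\prod_{i=1}^qH(u_i/r)$, with $\epsilon$ small. Define $M_\pm$ by adding $\pm\alpha(u)$ to the first coordinate of $m_0(u)$. On the local graph above $\Omega=[-c_0r,c_0r]^q$, let $\mu_\pm$ be the lift of Lebesgue measure.

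*Case B: $k=1$, so that $j\ge1$.* Let $y_*(z)=y_0(0,z)$. As $\partial_ay_0$ vanishes to order $j$, we have $y_0(a,z)-y_*(z)=O(|\tau|^l)$. We may add to $y_0$ a small multiple of $a^l$ and a small linear form in $z$, cut off at a fixed scale. Thus we may also suppose that the coefficient $\gamma_0$ of $a^l$ is nonzero, and that all first partial derivatives of $y_*$ are nonzero at $0$.

Let $G(a)=\gamma_0a(a-1)\cdots(a-j)$ and
$$y_r(a,z)=y_0(a,z)+r^lG(a/r)-\gamma_0a^l .$$
The added polynomial has coefficients $O(r)$, and we cut it off at a fixed scale too. The function $\Psi_r(a,z)=(y_r(ra,rz)-y_*(rz))/h$ is a polynomial in $(a,z,r)$, and $\Psi_0(a,0)=G(a)$. Take $c_0$ and $r$ small. For $|\sigma|\le c_0$ and $|z|_\infty\le c_0$, the equation $\Psi_r(a,z)=\sigma$ then has $l$ simple real roots close to $0,\dots,j$. Put
$$\sigma(u)=\frac{y-y_*(z)}h,\qquad\Omega=\{|\sigma|\le c_0,\ |z|_\infty\le c_0r\},\qquad\alpha(u)=\epsilon r^{s-j}H(\sigma)\prod_{i=1}^{q-1}H(z_i/r).$$
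Define
$$P(a,u)=y_r(a,z)-y,\qquad P_\pm=P\pm\alpha P',$$
where primes denote derivatives in $a$.

Fix a small $a_0$ such that $y_0(\cdot,0)$ has no complex zero other than $0$ in the disc $|a|\le a_0$. By Rouché's theorem, for $u\in\Omega$, each $P_\pm$ has exactly $l$ zeros in this disc. Since $\alpha/r\to0$, these are the real simple zeros close to $0,r,\dots,jr$.

In the part of the chart where $|a|\le a_0$ and $u\in\Omega$, define $M_\pm$ by $b=b_0(a,z)$ and $P_\pm=0$. Elsewhere, let both coincide with the manifold given by $y_r$. In the rescaled variables, $P_\pm=0$ reads
$$\sigma=\Psi_r\pm\epsilon r^{s-l}H(\sigma)\prod_iH(z_i)\,\partial_a\Psi_r .$$
Solving for $\sigma$, we see that $M_\pm$ is a graph with $y$-component
$$y_\pm(\tau)=y_r(\tau)+\epsilon r^sF_\pm(\tau/r).$$
The functions $F_\pm$ have uniformly bounded supports and derivatives, and $F_\pm(0)\to\pm G'(0)\ne0$.

On this part of $M_\pm$, define $\mu_\pm$ by
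$$\int\phi\,d\mu_\pm=|\gamma_0|\,r^j\int_\Omega\ \sum_{|a|\le a_0:\,P_\pm(a,u)=0}\frac{\phi(a,b_0(a,z),u)}{P'_\pm(a,u)\,P'(a,u)}\,du .$$
At the $i$th zero, the three quantities $P'$, $P'_\pm$ and $\partial_ay_\pm$ equal $r^jG'(i)$ up to factors close to one. So $\mu_\pm$ is positive, and its density with respect to $d\tau$ is close to $1/(i!(j-i)!)$.

*Both cases.* On the rest of $M_\pm$, which is common to the two manifolds, give $\mu_\pm$ the density $1/\mathrm{vol}(M_0)$. The total masses are close to one. For $L$ large, $\epsilon$ and $r$ small, and small enough preliminary perturbations, the normalized measures belong to $\mathcal P(\mathcal M_\delta)$. Moreover
$$|m_+(0)-m_-(0)|\gtrsim r^s,\qquad d_H(M_+,M_-)\gtrsim r^s.\tag{16}$$

**(2) Chi-square divergence.** For a multi-index $\gamma$, let $\psi_\gamma$ be the density of the image under $\Pi$ of $v^\gamma(\mu_--\mu_+)$. We claim that
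$$\psi_\gamma(u)=r^j\alpha(u)\,A_\gamma\big(u,\alpha(u)^2,r\big),\tag{17}$$
where $A_\gamma$ is a fixed function, analytic near the origin.

In Case A this is the binomial formula. In Case B, we have $P_-=-2\alpha P'$ at the zeros of $P_+$, and $P_+=2\alpha P'$ at the zeros of $P_-$. For every polynomial $\phi$, the residue theorem therefore gives
$$\sum_{P_-=0}\frac{\phi}{P_-'P'}-\sum_{P_+=0}\frac{\phi}{P_+'P'}=\frac{\alpha}{\pi i}\oint_{|a|=a_0}\frac{\phi(a)\,da}{P^2-\alpha^2P'^2}.$$
The denominator stays away from zero on this fixed circle, which proves (17).

On the support of $\mu_--\mu_+$ we have $|v|\lesssim r$. There, the images of $\mu_\pm$ under $\Pi$ have densities $\lesssim r^{-j}$. Expand $e^{i\langle\omega,v\rangle}$ to order $N$, and bound the remainder by Plancherel's formula in $u$. Lemma 5 with $K$ large gives
$$\chi^2(\mathbb P_+,\mathbb P_-)\lesssim\sum_{|\gamma|<N}\|\psi_\gamma\|_-^2+r^{2(N-j)}.$$

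Next, expand $A_\gamma$ to order $N$. We use the variables $(u,\alpha^2)$ in Case A and $(z,y-y_*(z),\alpha^2)$ in Case B; all are $O(r)$ on $\Omega$. Up to a remainder of $\mathbb L^2$ norm $O(r^N)$, the function $r^{-s}\psi_\gamma$ is a finite combination, with bounded coefficients, of functions
$$\psi=\prod_{i=1}^qG_i(u_i/r)\quad\text{(Case A)},\qquad\psi=G_0(\sigma)\prod_{i=1}^{q-1}G_i(z_i/r)\quad\text{(Case B)}.$$
Each $G_i$ is an odd power of $H$ times a monomial of degree less than $N$. Hence $G_i^*$ is a Schwartz function with $|G_i^*(t)|\lesssim|t|^N$.

In Case A, a change of variables gives $\|\psi\|_-^2\lesssim r^{q+2\beta}=r^{\Lambda(0)}$. In Case B, write $t=(t',t_y)$. Then
$$\psi^*(t)=hG_0^*(ht_y)\int e^{i(t_yy_*(z)+\langle t',z\rangle)}\prod_iG_i(z_i/r)\,dz .$$
Choose $c>0$ such that $|\partial_iy_*|\ge2c$ near $0$ for all $i$, and split the frequencies into three regions.

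- Where $|t_i'|\ge c|t_y|$ for all $i$, the weight in $\|\cdot\|_-^2$ is $\lesssim|t_y|^{-2\beta}$. By Plancherel's formula in $z$, the contribution is
$$\lesssim r^{q-1}h^2\int|G_0^*(ht_y)|^2|t_y|^{-2\beta}dt_y\lesssim r^{q-1}h^{2\beta+1}=r^{\Lambda(j)}.$$
- Where $|t_y|\le r^{1/2}/h$, the bound $|G_0^*(t)|\lesssim|t|^N$ makes the contribution $\lesssim r^N$.
- Elsewhere, $|t_y|\ge r^{-3/2}$ and $|t_i'|<c|t_y|$ for some $i$. The derivative of the phase in $z_i$ then has modulus at least $c|t_y|$. Integrating by parts $N$ times in $z_i$ gains a factor $(r|t_y|)^{-N}$. With Plancherel's formula in the other variables, the contribution is
$$\lesssim\int_{|t_y|\ge r^{-3/2}}|t_y|\,(r|t_y|)^{-2N}dt_y\lesssim r^{N-3}.$$

For $N$ large enough, we obtain in both cases
$$\chi^2(\mathbb P_+,\mathbb P_-)\lesssim r^{2s+\Lambda(j)}.\tag{18}$$

**(3) Rates.** Take $r=n^{-1/(2s+\Lambda(j))}$. By (18), the chi-square divergence between the laws of the two samples is bounded. The two-point bound ([18], Theorem 2.2) and (16) give Theorem 2 and the first part of Theorem 4.

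Now let $j=1$ and $q\ge2$. Since $\gamma_0\ne0$, the set $\{\partial_ay_0=0\}$ is, near $0$, a smooth graph over $z\in\mathbb R^{q-1}$. Choose on it about $r^{-1/2}$ centres within $O(r^{1/2})$ of the origin, with $z$-coordinates at least $3r$ apart in the maximum norm.

Here $y_r=y_0-\gamma_0ra$. After translation to any of the centres, this perturbation keeps the same form up to an additive constant. The coefficient of $a^2$ at the centres tends to $\gamma_0$. So the construction of Case B can be made at all the centres simultaneously, on disjoint sets $\Omega$ and with uniform constants.

Take the sign $-$ at all centres as the null hypothesis, and switch it to $+$ at one centre for each alternative. The supports are pairwise separated by $cr^s$. By (18), the Kullback divergences of the sample laws from the null are $\lesssim nr^{2s+\Lambda(1)}$. Take $r=(c\log n/n)^{1/(2s+\Lambda(1))}$ with $c$ small. These divergences are then less than one tenth of the logarithm of the number of alternatives, and Theorem 2.5 of [18] gives the second part of Theorem 4. □

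### A.4. Proofs of Corollaries 1 and 2

The projection of a closed $q$-dimensional manifold on $\mathbb R^q$ always has a singular point, for instance a point where $u_1$ is maximal.

In Corollary 1, the class $\mathcal A$ is closed because $s>2$. At a singular point the $v$-direction is tangent, and the curvature in that direction is nonzero. So $\partial_a^2y_m\ne0$ and the point is a fold. All members of $\mathcal A$ are thus admissible with $j\le1$, and Theorem 3 gives the upper bound, since $\Lambda(1)=4\beta+d$. For $L$ large, $\mathcal A$ contains a class $\mathcal M_\delta$ around a sphere of radius $1/2$. Theorem 4 gives the lower bound.

For Corollary 2, we use Mather's theorem [14]: the restriction of almost every linear projection to a smooth submanifold is transverse to the Thom–Boardman strata. This property depends only on the kernel of the projection, so it holds for $\Pi$ after almost every rotation of the manifold.

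For maps between manifolds of equal dimension, corank $k$ has codimension $k^2$, and corank one with multiplicity at least $\ell$ has codimension $\ell-1$ ([12], Chapters VI and VII). If $p=1$ or $q\le3$, all points therefore have $k\le1$ and $\ell\le q+1$. Transversality to the corank one stratum means that the differential of the Jacobian does not vanish at singular points, so $j=1$ there. The manifold is admissible and its largest order is one. Theorems 3 and 4 conclude. □
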